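\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\dn}{\partial_{\mathbf{n}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Boundary controllability of a Cahn--Hilliard system\\ by the heat flux on domains with\\ nondegenerate double normals}
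\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the conserved phase field system in dimension two or three, with the boundary heat flux as the only control. We assume that the double normals of the domain are nondegenerate, a generic property. The control acts on the whole boundary or, if the boundary is analytic, on any set meeting each of its components in positive measure. For all values of the physical constants, the linearization at any stationary solution, with the mass fixed, is null controllable in every time $T\le1$, at a cost $e^{C/T}$, on the orthogonal complement of finitely many eigenvectors. If the stationary solution is nondegenerate and the coupling constant avoids a discrete set, there are no such eigenvectors. A sampled feedback then drives the nonlinear system exactly to that solution, in time $T$, from all sufficiently close states with the same mass. A geometric assumption is needed: on a ball the linear result fails, at constant states, for a residual set of values of the interface coefficient.
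\end{abstract}

\section{Introduction}

Let $\Omega$ be a bounded connected open subset of $\R^d$, $d\in\{2,3\}$, with $C^\infty$ boundary $\Gamma$ and outward normal $\bn$. Let $\Gamma_1\subset\Gamma$ be measurable and $\Gamma_2=\Gamma\setminus\Gamma_1$. We are concerned with the Cahn--Hilliard system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
(\theta+l_0\varphi)_t-\Delta\theta=0&\text{in }(0,T)\times\Omega,\\[2pt]
\varphi_t-\Delta\mu=0&\text{in }(0,T)\times\Omega,\\[2pt]
\mu=-\nu\Delta\varphi+F'(\varphi)-\gamma_0\theta&\text{in }(0,T)\times\Omega,
\end{array}\right.
\end{equation}
under the boundary and initial conditions
\begin{gather}
\dn\varphi=\dn\mu=0\ \text{ on }\Gamma,\qquad \dn\theta=u\ \text{ on }\Gamma_1,\qquad \dn\theta=0\ \text{ on }\Gamma_2,\label{bc}\\
\varphi(0)=\varphi_o,\qquad\theta(0)=\theta_o.\label{ic}
\end{gather}
Here $\theta$ is the temperature of a binary mixture, $\varphi$ its order parameter and $\mu$ the chemical potential. The constants $\nu,l_0,\gamma_0$ are positive, $F(\varphi)=(\varphi^2-1)^2/4$, and the heat flux $u$ is the control. No control can change the mass $\int_\Omega\varphi$.

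A stationary solution of the uncontrolled system consists of a constant $\theta_\infty$ and a function $\varphi_\infty\in H^2(\Omega)$ such that
\begin{equation}\label{stat}
-\nu\Delta\varphi_\infty+F'(\varphi_\infty)\ \text{ is constant in }\Omega,\qquad\dn\varphi_\infty=0\ \text{ on }\Gamma .
\end{equation}
It does not depend on $l_0$ or $\gamma_0$. We call it \emph{nondegenerate} if $\zeta=0$ is the only function with zero mean and $\dn\zeta=0$ for which $-\nu\Delta\zeta+F''(\varphi_\infty)\zeta$ is constant. Our aim is to reach a given stationary pattern, stable or not, exactly and in a prescribed time.

Boundary stabilization of \eqref{sys}--\eqref{ic} was first considered by Colli, Gilardi and Munteanu \cite{CGM}. They designed a proportional feedback, aimed at exponential decay, for the linear system in which $F''(\varphi_\infty)$ is replaced by its mean value. With interior controls in both equations, stabilization of the nonlinear system is treated in \cite{BCGM,AFR}. Controllability is known for the isothermal Cahn--Hilliard equation with distributed forces \cite{HMT}. For the nonconserved phase field model it is known with one interior control \cite{ABDK}, and with one boundary control on an interval, under conditions on the parameters \cite{GS}.

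Our question is an instance of the boundary control of a parabolic system with fewer controls than equations. On an interval, two families of eigenvalues may come very close to each other, and this can produce a minimal time of control, possibly infinite \cite{ABGT}. In higher dimension, the null controllability results that we know concern product domains \cite{BBGO} or equations with the same principal part \cite{AL}; see \cite{Ol} for approximate controllability. The two equations in \eqref{sys} have different orders. Moreover, the observation and the boundary conditions give only four of the six Cauchy data of the adjoint state, so the usual local Carleman argument does not apply.

We show that, for $d\ge2$, the shape of the domain can remove the arithmetic difficulty. A \emph{double normal} is a critical point of the function $\ell(x,x')=|x-x'|$ on $\{(x,x')\in\Gamma\times\Gamma:x\ne x'\}$, that is, a chord perpendicular to $\Gamma$ at both ends. Our hypotheses are
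\begin{itemize}
\item[$\mathbf{(H_1)}$] all critical points of $\ell$ are nondegenerate;
\item[$\mathbf{(H_2)}$] either $\Gamma_1=\Gamma$, or $\Gamma$ is real analytic and $\Gamma_1$ meets every connected component of $\Gamma$ in a set of positive surface measure.
\end{itemize}
The first one holds for generic domains, for noncircular ellipses, and for ellipsoids with three distinct axes (Remark~\ref{rem:geo}). Under $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$ we prove the following.
\begin{itemize}
\item For every stationary solution and all $\nu,l_0,\gamma_0$, the linearized system with fixed mass is null controllable in any time $T\le1$, at a cost $e^{C/T}$, apart from a finite-dimensional space $\cN$ of eigenmodes on which the control has no effect (Theorem~\ref{th:lin}).
\item If the stationary solution is nondegenerate, then $\cN=\{0\}$ unless $l_0\gamma_0$ belongs to a discrete subset of $(0,\infty)$ (Theorem~\ref{th:gen}).
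\item If $\cN=\{0\}$, a sampled feedback steers the nonlinear system exactly to $(\varphi_\infty,\theta_\infty)$ in time $T$, from every state with the same mass lying within a distance $e^{-C/T}$ in $H^1(\Omega)\times L^2(\Omega)$ (Theorem~\ref{th:nl}).
\end{itemize}
Proposition~\ref{pr:ball} shows that the first statement can fail on a ball. To our knowledge, these are the first null controllability results with a single boundary control for a parabolic system of mixed order on domains that are neither intervals nor products.

The reason behind them is the following. At a large decay rate $\omega^2$, a thermal mode oscillates in space with frequency $\omega$, while a Cahn--Hilliard mode oscillates with frequency $k\sim\sqrt\omega$. Suppose that their boundary temperatures cancel. The thermal wave then has a slowly varying trace, so it meets $\Gamma$ almost perpendicularly at every reflection. By $\mathbf{(H_1)}$, its trace concentrates within a distance $\omega^{-1/2}$ of finitely many points. This distance is one wavelength of the other mode, and a source of that size radiates in a whole range of directions, which is incompatible with such a concentration. Proposition~\ref{pr:two} makes this quantitative and is the main new ingredient.

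Testing an overdetermined problem against plane waves and applying stationary phase is an idea from the Pompeiu problem \cite{Be}. We also use the restriction estimate of \cite{CHT,Ta}, the passage from resolvent estimates to observability of \cite{BZ}, the transmutation kernel of \cite{EZ}, the telescoping argument of \cite{Mi,AEWZ}, and a time iteration of the kind surveyed in \cite{Ma}.

\section{Design of a feedback acting in finite time}

We set $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $W=\{v\in H^2(\Omega):\dn v=0\}$. The norms of $H$ and $L^2(\Gamma)$ are $\|\cdot\|$ and $\|\cdot\|_\Gamma$, and $\langle\cdot,\cdot\rangle$ denotes the product of $H$ or the duality between $V'$ and $V$. We write $v_\Omega$ for the mean value and $Pv=v-v_\Omega$. A subscript $0$ on a space indicates zero mean. The operator $A:V\to V'$ is $-\Delta$ with Neumann conditions, and $A^{-1}$ is its inverse on $V_0'$. Constants $c,C>0$ may change from line to line and never depend on $T$ or on the frequencies $k,\omega$.

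As in \cite{BCGM,CGM}, we pass to the unknowns
\[
y=\varphi-\varphi_\infty,\qquad z=\alpha_0(\theta-\theta_\infty+l_0y),\qquad\text{where }\ \alpha_0=\sqrt{\gamma_0/l_0},
\]
and put $\gamma=\sqrt{\gamma_0l_0}$ and $q=F''(\varphi_\infty)$. The function $q$ is smooth on $\overline\Omega$, is analytic there if $\Gamma$ is analytic \cite{Mo}, and satisfies $\dn q=0$. With every pair $X=(y,z)$ we associate
\begin{equation}\label{psim}
\psi=z-\gamma y,\qquad m=\nu Ay+qy-\gamma\psi .
\end{equation}
Note that $\psi=\alpha_0(\theta-\theta_\infty)$. If $\varphi_o$ and $\varphi_\infty$ have the same mass, then $y_\Omega=0$ and \eqref{sys}--\eqref{bc} becomes
\begin{equation}\label{abs}
X'+\cA X=\cB u+\cG(X),
\end{equation}
where
\[
\cA X=(Am,A\psi),\qquad \cB u=\Bigl(0,\ v\mapsto\alpha_0\int_{\Gamma_1}uv\Bigr),\qquad\cG(X)=\bigl(-A(3\varphi_\infty y^2+y^3),0\bigr).
\]

Let $Jv=A^{-1}Pv+v_\Omega$. We work in the spaces
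\[
\cH=V_0'\times V',\quad (X,\tilde X)_\cH=\langle y,J\tilde y\rangle+\langle z,J\tilde z\rangle,\qquad\cV=V_0\times H .
\]
On $\cH$, the operator $\cA$ is associated with the closed semibounded form $\nu\|\nabla y\|^2+\langle qy,y\rangle+\|P\psi\|^2$, whose domain is $\cV$. Hence $\cA$ is self-adjoint, with compact resolvent and domain $D(\cA)=(H^3(\Omega)\cap W_0)\times V$. By the min-max principle its eigenvalues satisfy $\lambda_j\ge cj^{2/d}-C$. We denote by $\cE$ the space of finite linear combinations of eigenvectors. For $X\in\cE$, the functions $y,z,m,\psi$ are smooth and belong to $W$.

The operator $\cB:L^2(\Gamma_1)\to\cH$ is bounded, and $\cB^*X=\alpha_0(\cC X)|_{\Gamma_1}$, where $\cC:\cH\to L^2(\Gamma)$ is given by $\cC X=(Jz)|_\Gamma$. We have
\begin{equation}\label{CA}
\cC\cA X=(P\psi)|_\Gamma .
\end{equation}
For an eigenvector with eigenvalue $\lambda\ne0$, both $z$ and $\psi$ have zero mean, so $\cC X=\lambda^{-1}\psi|_\Gamma$. Finally, we define
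\begin{equation}\label{N}
\cN=\operatorname{span}\{X:\ X\text{ is an eigenvector of }\cA\text{ and }\cC X=0\}.
\end{equation}

\begin{remark}\label{rem:geo}\rm
Short chords are almost tangent to $\Gamma$, so there is $\delta>0$ such that
\begin{equation}\label{delta}
|\nabla_{x'}\ell|\ge1/2\qquad\text{for }0<\ell\le2\delta,
\end{equation}
the gradient being taken along $\Gamma$. Thus $\mathbf{(H_1)}$ is stable under $C^2$ perturbations of $\Gamma$, and it implies that the set $K$ of endpoints of double normals is finite. It holds for a dense set of boundaries by transversality (cf.~\cite{TW}). The double normals of an ellipse or ellipsoid with distinct semiaxes $a_i$ are its axes. At the $i$-th axis the Hessian of $\ell$ has the eigenvalues $-a_i/a_j^2$ and $1/a_i-a_i/a_j^2$, $j\ne i$, so $\mathbf{(H_1)}$ holds.
\end{remark}

\subsection{Boundary traces at two different frequencies}

In this subsection functions are complex valued. Let $B$ be a ball containing $\overline\Omega$ and $\mathbb S$ the unit sphere of $\R^d$. We use three known estimates, valid for $k\ge1$. First, every $E\in H^2(B)$ satisfies
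\begin{equation}\label{tacy}
\|\dn E\|_\Gamma\le C\bigl(k\|E\|_{L^2(B)}+\|(\Delta+k^2)E\|_{L^2(B)}\bigr).
\end{equation}
This is \cite[Corollary 0.6]{Ta}, applied to a cut-off of $E$. Second, if $g\in H$ is extended by zero, the outgoing solution of $-(\Delta+k^2)E=g$ in $\R^d$ satisfies $\|E\|_{L^2(B)}\le Ck^{-1}\|g\|$; see \cite{Ag}. Third, by \cite[Theorem 7.1.26]{Ho},
\begin{equation}\label{herg}
\|E_a\|_{L^2(B)}\le C\|a\|_{L^2(\mathbb S)},\qquad\text{where }\ E_a(x)=k^{\frac{d-1}2}\int_{\mathbb S}a(\xi)e^{-ik\xi\cdot x}\,d\xi .
\end{equation}
For $v\in W$ and $f\in L^2(\Gamma)$ we put
\[
r_k(v)=k^{-1}\|(A-k^2)v\|,\qquad \cF_kf(\xi)=k^{\frac{d-1}2}\int_\Gamma(\xi\cdot\bn)\,e^{-ik\xi\cdot x}f(x)\,dS,\quad\xi\in\mathbb S .
\]
The first lemma does not need $\mathbf{(H_1)}$. The inequality \eqref{la} is essentially the double layer bound of \cite{HT}.

\begin{lemma}\label{le:basic}
The operators $\cF_k:L^2(\Gamma)\to L^2(\mathbb S)$, $k\ge1$, are uniformly bounded. If $v\in W$ and $f=v|_\Gamma$, then
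\begin{align}
\|v\|&\le C(\|f\|_\Gamma+r_k(v)),\label{la}\\
\|\nabla_\Gamma f\|_\Gamma&\le Ck(\|f\|_\Gamma+r_k(v)),\label{lb}\\
\|\cF_kf\|_{L^2(\mathbb S)}&\le Cr_k(v).\label{lc}
\end{align}
\end{lemma}

\begin{proof}
We have $\int_\Gamma f\,\dn E_a=-ik\int_{\mathbb S}a\,\cF_kf$, so the uniform bound follows from \eqref{tacy} and \eqref{herg}. Let $g=(A-k^2)v$. For $E\in H^2(\Omega)$, Green's formula reads
\begin{equation}\label{green}
\int_\Gamma f\,\dn E=\int_\Omega gE+\int_\Omega v\,(\Delta+k^2)E .
\end{equation}
The choice $E=E_a$ gives \eqref{lc}. If $E$ is the outgoing solution with right-hand side $\bar v$, then $k\|E\|+\|\dn E\|_\Gamma\le C\|v\|$, and \eqref{green} gives \eqref{la}. Finally, let $b$ be a smooth real vector field equal to $\bn$ on $\Gamma$. Rellich's identity is
\[
\int_\Gamma\bigl(k^2|f|^2-|\nabla_\Gamma f|^2\bigr)=2\operatorname{Re}\int_\Omega\Bigl(\sum_{i,j}\partial_ib_j\,\partial_iv\,\partial_j\bar v-g\,b\cdot\nabla\bar v\Bigr)+\int_\Omega\operatorname{div}b\,\bigl(k^2|v|^2-|\nabla v|^2\bigr).
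\]
Since $\|\nabla v\|^2=k^2\|v\|^2+\langle g,v\rangle$, the right-hand side is bounded by $Ck^2(\|v\|+r_k(v))^2$. Together with \eqref{la}, this gives \eqref{lb}.
\end{proof}

From now on the two frequencies are linked by
\begin{equation}\label{link}
\omega=\sqrt\nu\,k^2 .
\end{equation}
In the next two lemmas $k$ tends to infinity along a sequence, on which all functions depend.

\begin{lemma}\label{le:conc}
Assume $\mathbf{(H_1)}$. Suppose that $\|f\|_\Gamma+k^{-1}\|\nabla_\Gamma f\|_\Gamma$ is bounded and that $\|\cF_\omega f\|_{L^2(\mathbb S)}\to0$. Then
\begin{equation}\label{conc}
\lim_{R\to\infty}\ \limsup_{k\to\infty}\int_{\{\dist(x,K)\ge R/k\}}|f|^2\,dS=0 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $M,L,R\ge1$ and a smooth function $\chi:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $f_M$ be obtained by mollifying $f$ at the scale $\varepsilon=1/(Mk)$, in charts and with a partition of unity. Then
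\[
\|f-f_M\|_\Gamma\le C/M,\qquad\|\nabla_\Gamma f_M\|_\Gamma\le Ck,\qquad|\partial^\alpha f_M|\le C_\alpha(Mk)^{|\alpha|}f^\sharp,
\]
where $f^\sharp(x)=\varepsilon^{1-d}\int_{\{|x'-x|\le C\varepsilon\}}|f|\,dS$ is bounded in $L^2(\Gamma)$. Put
\[
\zeta(x)=\prod_{p\in K}\bigl(1-\chi(k|x-p|/R)\bigr),\qquad h=\zeta f_M .
\]
The derivatives of $h$ obey the same pointwise bounds as those of $f_M$. By Lemma~\ref{le:basic}, the quantity $I=(\cF_\omega f_M,\cF_\omega h)_{L^2(\mathbb S)}$ satisfies
\begin{equation}\label{Ismall}
|I|\le C/M+o(1).
\end{equation}
On the other hand,
\[
I=\omega^{d-1}\iint_{\Gamma\times\Gamma}\bn(x)\cdot Q\bigl(\omega(x-x')\bigr)\bn(x')\,f_M(x')\,\overline{h(x)}\,dS\,dS',
\]
where $Q(Z)=\int_{\mathbb S}\xi\otimes\xi\,e^{i\xi\cdot Z}d\xi$. By stationary phase, for $|Z|\ge1$,
\[
Q(Z)=\sum_\pm e^{\pm i|Z|}Q_\pm(Z),\qquad|\partial^\alpha Q_\pm(Z)|\le C_\alpha|Z|^{-\frac{d-1}2-|\alpha|}.
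\]
For large $k$ we write $I=I_1+I_2+I_3$ by inserting the three cut-offs
\[
\chi(\omega\ell/L),\qquad\bigl(1-\chi(\omega\ell/L)\bigr)\chi(\ell/\delta),\qquad1-\chi(\ell/\delta).
\]

In $I_1$ we may replace $f_M(x')$ by $f_M(x)$, with an error at most $C_L\omega^{-1}\|\nabla_\Gamma f_M\|_\Gamma=o(1)$. Rescaling $x'$ around $x$ by the factor $\omega$, we then find
\[
I_1=c_L\int_\Gamma\zeta|f_M|^2+o(1),\qquad c_L=\int_{\R^{d-1}}\chi(|Z'|/L)\int_{\mathbb S}\xi_d^2\,e^{-i\xi'\cdot Z'}d\xi\,dZ' .
\]
The inner integral is the Fourier transform of $2(1-|\xi'|^2)_+^{1/2}$. Hence $c_L\to2(2\pi)^{d-1}$ as $L\to\infty$.

In $I_2$ the phases are $\pm\omega\ell$, and by \eqref{delta} we can integrate by parts in $x'$. A derivative costs $C/\ell$ if it falls on the amplitude or on $\nabla_{x'}\ell/|\nabla_{x'}\ell|^2$, and $CMk$ if it falls on $f_M$. By \eqref{link}, each step therefore gains
\[
C\bigl((\omega\ell)^{-1}+Mk/\omega\bigr)\le C_M(\omega\ell)^{-1/2}.
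\]
After $2d$ steps, Schur's test gives
\[
|I_2|\le C_M\iint_{\{\omega\ell\ge L\}}\omega^{d-1}(\omega\ell)^{-d}f^\sharp(x)f^\sharp(x')\le C_M/L .
\]

In $I_3$ the amplitude and all its derivatives are $O(\omega^{(d-1)/2})=O(k^{d-1})$. Let $\rho(x,x')$ be the distance in $\Gamma\times\Gamma$ to the finite set of critical points of $\ell$. By $\mathbf{(H_1)}$, we have $|\nabla\ell|\ge c\rho$ on $\{\ell\ge\delta\}$. On the support of the integrand, $k\rho\ge R$. We integrate by parts in both variables, along $\nabla\ell/|\nabla\ell|^2$. Each step gains
\[
C(\omega\rho)^{-1}(Mk+\rho^{-1})\le C_M(k\rho)^{-1}.
\]
After $d$ steps, the Cauchy--Schwarz inequality on $\Gamma\times\Gamma$, whose dimension is $2(d-1)$, gives
\[
|I_3|\le C_Mk^{d-1}\|f^\sharp\|_\Gamma^2\Bigl(\iint_{\{k\rho\ge R\}}(k\rho)^{-2d}\Bigr)^{1/2}\le C_M/R .
\]

We compare with \eqref{Ismall} and let first $k$ and then $L$ tend to infinity. This yields
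\[
\limsup_{k\to\infty}\int_\Gamma\zeta|f|^2\le C/M+C_M/R .
\]
Since $\zeta=1$ where $\dist(x,K)\ge2R/k$, we obtain \eqref{conc} by letting $R\to\infty$ and then $M\to\infty$.
\end{proof}

\begin{lemma}\label{le:point}
Let $v\in W$ satisfy $r_k(v)\to0$. Suppose that $f=v|_\Gamma$ is bounded in $L^2(\Gamma)$ and satisfies \eqref{conc} for a finite set $K$. Then $\|f\|_\Gamma\to0$.
\end{lemma}

\begin{proof}
By \eqref{conc}, $f\to0$ in $L^1(\Gamma)$, and by \eqref{la}, $v$ is bounded in $H$. Fix $p\in K$. Choose coordinates in which $p=0$ and $\Omega$ is locally given by $x_d>\beta(x')$, with $\beta(0)=0$ and $\nabla\beta(0)=0$. By \eqref{lb}, the functions
\[
Z'\mapsto k^{-\frac{d-1}2}f\bigl(Z'/k,\beta(Z'/k)\bigr)
\]
are bounded in $H^1_{\rm loc}(\R^{d-1})$. Along a subsequence they converge in $L^2_{\rm loc}$ to some $f_p\in L^2(\R^{d-1})$. In view of \eqref{conc}, it suffices to show that every such limit is zero.

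For $\eta\in\R^{d-1}$, let $\kappa(\eta)=(1-|\eta|^2)^{1/2}$ if $|\eta|<1$ and $\kappa(\eta)=i(|\eta|^2-1)^{1/2}$ if $|\eta|>1$. Given a smooth function $a$ with compact support in one of these two regions, set
\[
U(Z)=\int a(\eta)\,e^{i(\eta\cdot Z'+\kappa(\eta)Z_d)}\,d\eta ,
\]
so that $\Delta U+U=0$ in $\R^d$. We claim that
\begin{equation}\label{claim}
\int_{\R^{d-1}}f_p(Z')\,\partial_dU(Z',0)\,dZ'=0 .
\end{equation}

Suppose first that $a$ is supported in $\{|\eta|<1\}$. Then $|U|+|\nabla U|\le C(1+|Z|)^{-(d-1)/2}$, and both functions decay rapidly in a cone $\{|Z_d|\le c|Z'|\}$. The function $E(x)=k^{(d-1)/2}U(kx)$ is bounded in $H$, so \eqref{green} gives
\begin{equation}\label{lim0}
k^{-1}\int_\Gamma f\,\dn E\to0 .
\end{equation}
Outside a small fixed neighborhood of $p$, the function $k^{-1}\dn E$ is bounded, and this part of the integral tends to zero because $f\to0$ in $L^1(\Gamma)$. Inside that neighborhood, $\Gamma$ lies in the cone. After rescaling, the remaining part converges to minus the integral in \eqref{claim}.

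Suppose now that $a$ is supported in $\{|\eta|>1\}$. Then $U$ and $\nabla U$ decay rapidly in the half-space $\{Z_d\ge-1\}$. For large $k$ we have $kx_d\ge-1$ on $\overline\Omega\cap\{|x|\le2k^{-2/3}\}$. Hence $E(x)=\chi(k^{2/3}|x|)\,k^{(d-1)/2}U(kx)$ is bounded in $H$, and $\|(\Delta+k^2)E\|\to0$. So \eqref{lim0} holds again, and \eqref{claim} follows by the same rescaling.

By \eqref{claim}, the Fourier transform of $f_p$ vanishes outside $\{|\eta|=1\}$. Since $f_p\in L^2$, we conclude that $f_p=0$.
\end{proof}

\begin{proposition}\label{pr:two}
Assume $\mathbf{(H_1)}$. There are $C$ and $k_0$ such that, for $k\ge k_0$, $\omega=\sqrt\nu\,k^2$ and all $v,w\in W$,
\begin{equation}\label{two}
\|v\|+\|w\|\le C\bigl(\|v+w\|_\Gamma+r_k(v)+r_\omega(w)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
If not, there is a sequence with $k\to\infty$ and $\|v\|+\|w\|+\|v\|_\Gamma=1$ along which the bracket in \eqref{two} tends to zero. Let $f=v|_\Gamma$. By \eqref{lb}, $k^{-1}\|\nabla_\Gamma f\|_\Gamma$ is bounded. By \eqref{lc} for $w$ and the uniform bound on $\cF_\omega$,
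\[
\|\cF_\omega f\|_{L^2(\mathbb S)}\le C\bigl(r_\omega(w)+\|v+w\|_\Gamma\bigr)\to0 .
\]
Lemmas \ref{le:conc} and \ref{le:point} give $\|v\|_\Gamma\to0$, hence also $\|w\|_\Gamma\to0$. Then \eqref{la} gives $\|v\|+\|w\|\to0$, a contradiction.
\end{proof}

\subsection{Controllability of the linearized system}

Although $\cA$ is self-adjoint in $\cH$, the norm suited to \eqref{two} is
\[
|X|=(\|y\|^2+\|z\|^2)^{1/2}.
\]

\begin{lemma}\label{le:res}
Assume $\mathbf{(H_1)}$. There are $C$ and $\omega_0\ge1$ such that, for $\omega\ge\omega_0$ and $X\in\cE+i\cE$,
\begin{equation}\label{res}
|X|\le C\bigl(\|\psi\|_\Gamma+\omega^{-1}|(\cA-\omega^2)X|\bigr).
\end{equation}
The constants are uniform for $\gamma$ in compact subsets of $(0,\infty)$. In particular, $\cN$ is spanned by eigenvectors with eigenvalues less than $\omega_0^2$, and is finite-dimensional.
\end{lemma}

\begin{proof}
Define $k$ by \eqref{link}. Write $(\cA-\omega^2)X=(g_1,g_2)$ and $D=|X|+\omega^{-1}|(g_1,g_2)|$. We have
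\[
\nu Ay=m-qy+\gamma\psi,\qquad Am=\omega^2y+g_1,\qquad A\psi=\omega^2z+g_2 .
\]
We separate the two kinds of oscillation by setting
\[
v_\pm=y\pm\frac m{\nu k^2},\qquad w=z+\frac{\gamma m}{\nu\omega^2}.
\]
These functions belong to $W$, and a direct computation gives
\[
(A\mp k^2)v_\pm=\frac{\gamma\psi-qy}\nu\pm\frac{g_1}{\nu k^2},\qquad
(A-\omega^2)w=g_2+\frac\gamma\nu\Bigl(\gamma\psi-qy+y+\frac{g_1}{\omega^2}\Bigr).
\]
Thus $\|(A\mp k^2)v_\pm\|\le CD$. For $v_-$ this implies $\|v_-\|_V\le Ck^{-1}D$. Hence $v_+=2y-v_-$ satisfies $\|v_+\|\le CD$, and its equation gives $\|v_+\|_V\le CkD$. It follows that $\|m\|_V\le Ck^3D$.

Put $v=-\gamma v_+/2$. The preceding bounds show that
\[
\|z-w\|_V+\|\gamma y+v\|_V\le Ck^{-1}D,\qquad r_k(v)+r_\omega(w)\le Ck^{-1}D+\omega^{-1}\|g_2\| .
\]
Since $\psi=z-\gamma y$, the trace theorem gives $\|v+w\|_\Gamma\le\|\psi\|_\Gamma+Ck^{-1}D$. By Proposition~\ref{pr:two},
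\[
|X|\le C\bigl(\|\psi\|_\Gamma+\omega^{-1}\|g_2\|+k^{-1}D\bigr),
\]
and \eqref{res} follows for large $k$. The last assertion follows from \eqref{res} and \eqref{CA}.
\end{proof}

Next we observe the second-order equation $X''+\cA X=0$. As $\cos(\tau\sqrt\lambda)$ is an entire function of $\lambda$, the negative eigenvalues cause no ambiguity below.

\begin{proposition}\label{pr:wave}
Assume $\mathbf{(H_1)}$. There are $S,C>0$ and $n\in\mathbb N$ such that
\begin{equation}\label{wave}
\|X_o\|_\cH\le C\,\bigl\|\cC\cos(\tau\sqrt\cA)X_o\bigr\|_{H^n(-2S,2S;L^2(\Gamma))}\qquad\text{for all }X_o\in\cE\cap\cN^\perp .
\end{equation}
\end{proposition}

\begin{proof}
For $\Lambda\ge\omega_0^2$, let $\cE_\Lambda$ be the span of the eigenvectors with eigenvalue greater than $\Lambda$. On $\cE_\Lambda$ the form
\[
b(X)=\nu\|Ay\|^2+\|\nabla\psi\|^2
\]
is equivalent to $\|y\|_{H^2}^2+\|z\|_V^2$, uniformly in $\Lambda$. The embedding of $W_0\times V$ in $\cV$ is compact, and the spectral projections of $\cA$ on $(\Lambda,\infty)$ tend strongly to zero in $\cV$. So, for every small $\varepsilon>0$, there is $\Lambda$ such that
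\begin{equation}\label{eps}
\|X\|_\cV^2\le\varepsilon^2b(X)\qquad\text{on }\cE_\Lambda+i\cE_\Lambda .
\end{equation}

\emph{High modes.} The product of $\cA X$ and $X$ in $H\times H$ equals $b(X)+\langle\nabla(qy),\nabla y\rangle$. For small $\varepsilon$ and real $\omega$, it follows that
\[
b(X)\le C\bigl(\omega^2|X|^2+|(\cA-\omega^2)X|^2\bigr).
\]
We estimate $\omega^2|X|^2$ by \eqref{res} if $|\omega|\ge\omega_0$, and by \eqref{eps} otherwise. For all $\omega\in\R$ and $X\in\cE_\Lambda+i\cE_\Lambda$, we obtain
\begin{equation}\label{allom}
\omega^2|X|^2+b(X)\le C\bigl(\omega^2\|\psi\|_\Gamma^2+|(\cA-\omega^2)X|^2\bigr),
\end{equation}
with $C$ independent of $\varepsilon$.

Let $X_o\in\cE_\Lambda$, $X(\tau)=\cos(\tau\sqrt\cA)X_o$ and $e(\tau)=|X'|^2+b(X)$. Multiplying $X''+\cA X=0$ by $X'$ in $H\times H$ and using $\dn q=0$, we get
\[
\frac d{d\tau}\Bigl(e+\int_\Omega q|\nabla y|^2\Bigr)=2\langle\operatorname{div}(y\nabla q),y'\rangle .
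\]
By \eqref{eps}, the right-hand side is at most $C\varepsilon e$ in absolute value, and so is $\int_\Omega q|\nabla y|^2$. Hence, if $S\ge1$ and $\varepsilon S\le1$, then $ce(0)\le e(\tau)\le Ce(0)$ for $|\tau|\le2S$.

We apply \eqref{allom} to the Fourier transform in $\tau$ of $\chi(\tau/S)X(\tau)$ and integrate in $\omega$. Since
\[
(\partial_\tau^2+\cA)\bigl(\chi(\tau/S)X\bigr)=2S^{-1}\chi'(\tau/S)X'+S^{-2}\chi''(\tau/S)X,
\]
Plancherel's theorem yields
\[
S\,e(0)\le C\|\psi\|^2_{H^1(-2S,2S;L^2(\Gamma))}+CS^{-1}e(0).
\]
We fix $S$ so large that the last term is absorbed, and then we fix $\varepsilon$ and $\Lambda$. By \eqref{CA}, $\psi|_\Gamma=-(\cC X)''$. Thus \eqref{wave} holds on $\cE_\Lambda$ with $n=3$.

\emph{All modes.} Let $X_o=X_o^{\rm l}+X_o^{\rm h}\in\cE\cap\cN^\perp$, where $X_o^{\rm h}\in\cE_\Lambda$ and $X_o^{\rm l}\perp\cE_\Lambda$. We have
\[
\prod_{\lambda_j\le\Lambda}(\partial_\tau^2+\lambda_j)\ \cC\cos(\tau\sqrt\cA)X_o=\cC\cos(\tau\sqrt\cA)\prod_{\lambda_j\le\Lambda}(\lambda_j-\cA)X_o^{\rm h}.
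\]
The last product is bounded below on $\cE_\Lambda$. So, for a suitable $n$, the right-hand side of \eqref{wave} controls $\|X_o^{\rm h}\|_\cH$. As $\cC$ is bounded, it also controls the $L^2$ norm of $\cC\cos(\tau\sqrt\cA)X_o^{\rm l}$. The functions $\cos(\tau\sqrt\lambda)$ with distinct $\lambda$ are linearly independent. By \eqref{N}, this $L^2$ norm is therefore a norm on the finite-dimensional space $\cE_\Lambda^\perp\cap\cN^\perp$, which contains $X_o^{\rm l}$. This proves \eqref{wave}.
\end{proof}

The next lemma allows us to pass from $\Gamma$ to $\Gamma_1$.

\begin{lemma}\label{le:an}
Assume the second alternative in $\mathbf{(H_2)}$. There are $C>0$ and $\sigma\in(0,1)$ such that, for $0<t\le1$ and $X_o\in\cE$,
\begin{equation}\label{interp}
\|\cC e^{-t\cA}X_o\|_\Gamma\le\|\cC e^{-t\cA}X_o\|_{L^2(\Gamma_1)}^\sigma\bigl(e^{C/t}\|X_o\|_\cH\bigr)^{1-\sigma}.
\end{equation}
\end{lemma}

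\begin{proof}
Let $X$ be an eigenvector with $\|X\|_\cH=1$ and eigenvalue $\omega^2\ge1$. On $\Omega\times\R^2$ put
\[
U(x,s)=e^{\omega(s_1+is_2)}\bigl(y,\ m/\omega,\ \psi/\omega\bigr)(x).
\]
Since $\Delta_sU=0$ and $\partial_{s_1}U=\omega U$, we have
\begin{align*}
-\nu\Delta_{x,s}U_1&=\partial_{s_1}(U_2+\gamma U_3)-qU_1,\\
-\Delta_{x,s}U_2&=\partial_{s_1}U_1,\\
-(\Delta_{x,s}+\partial_{s_1}^2)U_3&=\gamma\,\partial_{s_1}U_1,
\end{align*}
with $\dn U=0$ on $\Gamma\times\R^2$. This is an elliptic boundary problem with diagonal principal part and analytic coefficients, and it does not depend on $\omega$. Its solutions are analytic up to the boundary \cite{Mo}, and they satisfy
\[
|\partial_x^\alpha U(x,0)|\le C^{|\alpha|+1}\alpha!\,\|U\|_{L^2(\Omega\times\{|s|<1\})},\qquad x\in\overline\Omega .
\]
(A uniform $C$ follows from analyticity by Baire's theorem.) As $\|X\|_{D(\cA)}\le C\omega^2$, we deduce that $|\partial^\alpha Jz|\le C^{|\alpha|+1}\alpha!\,e^{C\omega}$ on $\overline\Omega$. For the finitely many eigenvalues less than $1$, the function $Jz$ is analytic on $\overline\Omega$ by \cite{Mo} as well.

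Since $\lambda_j\ge cj^{2/d}-C$, we have $\sum_je^{2C\sqrt{|\lambda_j|}-2t\lambda_j}\le e^{C'/t}$. Expanding $X_o$ in eigenvectors, we find that $f=\cC e^{-t\cA}X_o$ satisfies
\[
|\partial^\alpha f|\le C^{|\alpha|}\alpha!\,M,\qquad M=e^{C/t}\|X_o\|_\cH,
\]
in a finite analytic atlas of $\Gamma$. By \cite[Theorem 4]{AEWZ}, a function with such bounds in a ball $B_{2R}$ satisfies $\|f\|_{L^\infty(B_R)}\le C\|f\|_{L^1(O)}^{\sigma}M^{1-\sigma}$ for every set $O\subset B_R$ of positive measure, with $C$ and $\sigma\in(0,1)$ independent of $f$ and $M$. We apply this along finite chains of coordinate balls, starting from $\Gamma_1$ in each component of $\Gamma$, and obtain \eqref{interp}.
\end{proof}

\begin{theorem}\label{th:lin}
Assume $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$. Let $\nu,l_0,\gamma_0>0$ and the stationary solution be arbitrary. Then $\dim\cN<\infty$. For $T\in(0,1]$ and $X_o\in\cH$, there exists $u\in L^2((0,T)\times\Gamma_1)$ such that the solution of
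\begin{equation}\label{lin}
X'+\cA X=\cB u,\qquad X(0)=X_o,
\end{equation}
satisfies $X(T)=0$ if and only if $X_o\perp\cN$. In that case $u$ can be chosen linear in $X_o$, with
\[
\|u\|_{L^2((0,T)\times\Gamma_1)}\le e^{C/T}\|X_o\|_\cH .
\]
\end{theorem}

\begin{proof}
The space $\cN$ is finite-dimensional by Lemma~\ref{le:res}. It is invariant under $\cA$ and orthogonal to the range of $\cB$. So the component of $X$ in $\cN$ evolves freely, and the condition $X_o\perp\cN$ is necessary. By the usual duality between null controllability and observability, applied in $\cN^\perp$, it remains to prove that
\begin{equation}\label{obs}
\|e^{-T\cA}X_o\|_\cH^2\le e^{C/T}\int_0^T\|\cC e^{-t\cA}X_o\|_{L^2(\Gamma_1)}^2\,dt,\qquad X_o\in\cE\cap\cN^\perp .
\end{equation}

Suppose first that $\Gamma_1=\Gamma$. Following \cite{EZ}, fix $\beta>12S^2$ and set, for $0<t<T$,
\[
a(t)=\exp\Bigl(-\frac\beta t-\frac\beta{T-t}\Bigr),\qquad p(t,\tau)=\sum_{j\ge0}\frac{(-1)^j\tau^{2j}}{(2j)!}\,a^{(j)}(t).
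\]
For $t\le T/2$, Cauchy's formula on the disc of center $t$ and radius $t/2$ gives
\[
|a^{(j)}(t)|\le j!\,(2/t)^je^{-2\beta/(3t)}\le(j!)^2(3/\beta)^j .
\]
By symmetry the last bound holds on $(0,T)$. Thus $p$ and each of its $\tau$-derivatives are bounded for $|\tau|\le2S$, uniformly in $T$. Let $\hat a(\lambda)=\int_0^Ta(t)e^{-\lambda t}dt$. Integrating by parts term by term, we get
\[
\int_0^Tp(t,\tau)\,\cC e^{-t\cA}X_o\,dt=\cC\cos(\tau\sqrt\cA)\,\hat a(\cA)X_o .
\]
Moreover, integration over $(T/4,T/2)$ shows that $\hat a(\lambda)\ge e^{-C/T}e^{-\lambda T}$ for $\lambda\ge\lambda_1$. Proposition~\ref{pr:wave}, applied to $\hat a(\cA)X_o$, now gives \eqref{obs}.

Consider the second alternative in $\mathbf{(H_2)}$. Put $n(t)=\|e^{-t\cA}X_o\|_\cH^2$. For $0\le s<s+h\le T$, let $O(s,s+h)$ be the integral in \eqref{obs} taken over $(s,s+h)$. We use the case $\Gamma_1=\Gamma$ on $(s+h/2,s+h)$, then \eqref{interp} with the datum $e^{-s\cA}X_o$, and then the inequalities of H\"older and Young. This gives
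\[
n(s+h)\le\bigl(e^{C/h}O(s,s+h)\bigr)^\sigma n(s)^{1-\sigma}\le e^{-1/h}n(s)+e^{C_1/h}O(s,s+h).
\]
Let $\varrho=C_1/(C_1+1)$, $t_j=\varrho^jT$ and $h_j=t_j-t_{j+1}$. Since $(C_1+1)/h_j=C_1/h_{j+1}$, we obtain
\[
e^{-C_1/h_j}n(t_j)-e^{-C_1/h_{j+1}}n(t_{j+1})\le O(t_{j+1},t_j).
\]
Summing over $j\ge0$ yields \eqref{obs}.
\end{proof}

\begin{remark}\rm
The proof uses only that $q$ is smooth, that $\dn q=0$, and that $q$ is analytic in the second alternative of $\mathbf{(H_2)}$. It therefore covers the linear system of \cite{CGM}, where $q$ is a constant, with no assumption on the multiplicities of the eigenvalues. The restriction $y_\Omega=0$ is not written in \cite{CGM}. It is needed for any decay result, because the mass is conserved.
\end{remark}

\subsection{The exceptional values of the coupling constant}

We now fix $\nu$ and $\varphi_\infty$ and let $\gamma$ vary. Let $X$ be an eigenvector with eigenvalue $\lambda\ne0$. Then $\psi\ne0$, since $\psi=0$ would give $z=0$ and $y=0$. Furthermore, $\gamma\lambda y=(A-\lambda)\psi$ and $Pm=\lambda A^{-1}y$. Eliminating $y$, we find that $\psi\in D(A^2)\cap H_0$ and
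\begin{equation}\label{pencil}
\bigl(\nu A^2-\nu\lambda A-\xi+\lambda^2A^{-1}\bigr)\psi=-P\bigl(q\,(A-\lambda)\psi\bigr),
\end{equation}
with $\xi=(1+\gamma^2)\lambda$. Here $D(A^2)=\{v\in W:Av\in W\}$. Let $\mathcal Z$ be the set of all $(\lambda,\xi)\in\mathbb C^2$ for which \eqref{pencil} has a nonzero complex solution $\psi\in D(A^2)\cap H_0$ with $\psi|_\Gamma=0$.

\begin{lemma}\label{le:Z}
Every bounded subset of $\mathbb C^2$ contains only finitely many points of $\mathcal Z$.
\end{lemma}

\begin{proof}
Equation \eqref{pencil} defines a holomorphic family of Fredholm operators from $D(A^2)\cap H_0$ to $H_0$. By a Lyapunov--Schmidt reduction, near any point of $\mathbb C^2$ its solutions lie in the range of a holomorphic family of injective maps from some $\mathbb C^r$. So $\mathcal Z$ is locally the set where a holomorphic family of linear maps defined on $\mathbb C^r$ fails to be injective. This is a common zero set of minors. Hence $\mathcal Z$ is a closed analytic subset of $\mathbb C^2$.

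We first show that
\begin{equation}\label{poly}
|\xi|\le C_1(1+|\lambda|)^4\qquad\text{on }\mathcal Z,
\end{equation}
if $C_1$ is large. Suppose that this fails at some point, normalize $\|\psi\|=1$, and let $M=|\xi/\nu|^{1/2}$. Then $M$ is much larger than $(1+|\lambda|)^2$. Factor
\[
\nu s^2-\nu\lambda s-\xi=\nu(s-s_+)(s-s_-),\qquad s_\pm=\lambda/2\pm\sqrt{\lambda^2/4+\xi/\nu},
\]
where the square root has nonnegative real part. We have $|s_+|\approx M$, and $|s-s_-|\ge cM$ for $s\ge0$. So \eqref{pencil} gives
\[
\|(A-s_+)\psi\|\le CM^{-1}\bigl(\|A\psi\|+M\bigr)\le CM^{-1}\|(A-s_+)\psi\|+C ,
\]
whence $\|(A-s_+)\psi\|\le C$. In particular $s_+$ is within a bounded distance of $[0,\infty)$. With $k^2=|s_+|$, this implies $r_k(\psi)\le C/k$. Since $\psi|_\Gamma=0$, \eqref{la} gives $k\le C$, which is false for large $C_1$.

Suppose now that the lemma fails. By \eqref{poly}, $\mathcal Z\ne\mathbb C^2$, so $\mathcal Z$ contains an irreducible analytic curve. Again by \eqref{poly}, this curve is a finite branched covering of the $\lambda$-plane. The symmetric functions of its sheets are entire and polynomially bounded, so the curve is algebraic. Choose a branch $\xi(\lambda)$ at infinity. The roots $s_1,s_2,s_3$ of the polynomial
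\[
\nu s^3-\nu\lambda s^2-\xi(\lambda)s+\lambda^2
\]
are nonzero algebraic functions of $\lambda$. By Puiseux's theorem,
\[
s_i=c_i\lambda^{\beta_i}(1+o(1))\ \text{ as }\lambda\to\infty,\qquad c_i\ne0,\quad\beta_1\ge\beta_2\ge\beta_3 .
\]
Their product is $-\lambda^2/\nu$, so $\beta_1+\beta_2+\beta_3=2$. Their sum is $\lambda$, so either $\beta_1=1$ or $\beta_1=\beta_2>1$. In both cases $\beta_1\ge1$ and $\beta_2\ge1/2$.

Let $\lambda\to\infty$ along a ray on which neither $\lambda$ nor any $c_i\lambda^{\beta_i}$ with $\beta_i\ne0$ is a positive number. Then, for $s\ge0$ and large $|\lambda|$,
\begin{equation}\label{ray}
|s-\lambda|\ge c(s+|\lambda|),\qquad|s-s_i|\ge c(s+|s_i|)\quad\text{if }\beta_i\ne0 .
\end{equation}
Let $\psi$ be a solution as in the definition of $\mathcal Z$, normalized so that $v=(A-\lambda)\psi$ has $\|v\|=1$. Denote by $v_j$ and $(qv)_j$ the coefficients along an orthonormal basis of $H_0$ made of eigenfunctions of $A$, with eigenvalues $\mu_j>0$. Equation \eqref{pencil} reads
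\[
\nu\,\frac{\mu_j-s_1}{\mu_j-\lambda}\cdot\frac{\mu_j-s_2}{\mu_j}\cdot(\mu_j-s_3)\,v_j=-(qv)_j .
\]
By \eqref{ray}, the modulus of the first fraction is at least $c$, and that of the second is at least $c(1+|s_2|/\mu_j)$. Therefore
\[
\|(A-s_3)v\|\le C,\qquad\|v-s_3A^{-1}v\|\le C/|s_2|\to0 .
\]
If $\beta_3\ne0$, the second inequality contradicts \eqref{ray}. So $\beta_3=0$ and $s_3\to c_3$. Then $v$ is bounded in $W$, and along a sequence it converges in $V$ to some $v_\infty$ with $\|v_\infty\|=1$ and $Av_\infty=c_3v_\infty$. The operators $\lambda(\lambda-A)^{-1}$ are uniformly bounded on $V$ and converge strongly to the identity. Hence $-\lambda\psi\to v_\infty$ in $V$, and so $v_\infty|_\Gamma=0$. The extension of $v_\infty$ by zero is then a nonzero, compactly supported solution of a Helmholtz equation in $\R^d$. This is impossible.
\end{proof}

\begin{theorem}\label{th:gen}
Assume $\mathbf{(H_1)}$, and let $\varphi_\infty$ be a nondegenerate solution of \eqref{stat}. The set $\Sigma$ of values $\gamma=\sqrt{\gamma_0l_0}$ for which $\cN\ne\{0\}$ has finitely many points in every compact subset of $(0,\infty)$.
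\end{theorem}

\begin{proof}
If $\cA X=0$, then $\psi$ and $m$ are constant. Nondegeneracy gives $y=0$, so $z$ is constant and $\cC X=z$. Thus the null eigenvalue does not contribute to $\cN$.

Let $\gamma\in\Sigma$ lie in a given compact set. There is an eigenvalue $\lambda\ne0$ such that $(\lambda,(1+\gamma^2)\lambda)\in\mathcal Z$. The form of $\cA$ is bounded below uniformly in $\gamma$, and Lemma~\ref{le:res} gives $\lambda<\omega_0^2$. So this point lies in a fixed bounded set. By Lemma~\ref{le:Z} there are finitely many such points, and each of them determines $\gamma$.
\end{proof}

\subsection{Stabilization of the nonlinear system in finite time}

For an interval $I$, let $\cX(I)=H^1(I;\cH)\cap L^2(I;D(\cA))\cap C(\overline I;\cV)$. By a solution of \eqref{sys}--\eqref{ic} we mean a solution of \eqref{abs} in $\cX(0,T)$. There is at most one: this follows by testing the difference of two solutions in $\cH$, since $F''\ge-1$.

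\begin{theorem}\label{th:nl}
Assume $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$, and let $(\varphi_\infty,\theta_\infty)$ be a stationary solution for which $\cN=\{0\}$. This is the case if it is nondegenerate and $\sqrt{\gamma_0l_0}\notin\Sigma$. There is $C>0$ with the following property. Let $T\in(0,1]$, and let $(\varphi_o,\theta_o)\in V\times H$ satisfy
\[
\int_\Omega\varphi_o=\int_\Omega\varphi_\infty,\qquad r:=\|\varphi_o-\varphi_\infty\|_V+\|\theta_o-\theta_\infty\|\le e^{-C/T}.
\]
Then there is a control $u$ for which \eqref{sys}--\eqref{ic} has a solution with
\[
\varphi(T)=\varphi_\infty,\qquad\theta(T)=\theta_\infty,
\]
and
\[
\|u\|_{L^2((0,T)\times\Gamma_1)}+\sup_{0\le t\le T}\bigl(\|\varphi(t)-\varphi_\infty\|_V+\|\theta(t)-\theta_\infty\|\bigr)\le e^{C/T}r .
\]
The control is a sampled feedback. With $t_j=T\bigl(1-(2/3)^j\bigr)$, its restriction to $(t_j,t_{j+1})$ is a bounded linear function of $(\varphi(t_j)-\varphi_\infty,\theta(t_j)-\theta_\infty)$.
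\end{theorem}

\begin{proof}
Let $I$ be an interval of length at most $1$. Since $\cA$ is self-adjoint with form domain $\cV$, the solution of $X'+\cA X=g$ with initial value $X_o$ satisfies
\[
\|X\|_{\cX(I)}\le C\bigl(\|X_o\|_\cV+\|g\|_{L^2(I;\cH)}\bigr),
\]
with $C$ independent of $I$. As $d\le3$, we have $\|v_1v_2\nabla v_3\|\le C\|v_1\|_V\|v_2\|_V\|v_3\|_{H^2}$. Hence, on the unit ball of $\cX(I)$,
\[
\|\cG(X)-\cG(\tilde X)\|_{L^2(I;\cH)}\le C\bigl(\|X\|_{\cX(I)}+\|\tilde X\|_{\cX(I)}\bigr)\|X-\tilde X\|_{\cX(I)} .
\]
By the contraction principle, if $\varepsilon=\|X_o\|_\cV+\|u\|_{L^2(I\times\Gamma_1)}$ is below a fixed constant, then \eqref{abs} has a solution on $I$ of norm at most $C\varepsilon$. It differs from the solution of \eqref{lin} by at most $C\varepsilon^2$ in $\cX(I)$.

Let $I_j=(t_j,t_{j+1})$, $T_j=|I_j|=\frac T3(\frac23)^j$ and $r_j=\|X(t_j)\|_\cV$. On $I_j$ we apply the control of Theorem~\ref{th:lin} that drives the linear system from $X(t_j)$ to zero in time $T_j$. There is then a constant $C_1\ge1$ such that, if $r_j\le e^{-C_1/T_j}$, the solution exists on $I_j$ and
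\[
\|u\|_{L^2(I_j\times\Gamma_1)}+\|X\|_{\cX(I_j)}\le e^{C_1/T_j}r_j,\qquad r_{j+1}\le e^{C_1/T_j}r_j^2 .
\]
Suppose that $\varepsilon_0:=e^{2C_1/T_0}r_0\le1$, which holds if the constant in the statement is large. Since $3/T_j=2/T_{j+1}$, induction gives $r_j\le\varepsilon_0e^{-2C_1/T_j}$ for all $j$. The norms of $u$ and $X$ on $I_j$ are thus at most $\varepsilon_0e^{-C_1/T_j}$. These bounds are summable and tend to zero. So $X\in\cX(0,T)$, $X(T)=0$, and the stated estimate holds.
\end{proof}

If we set $u=0$ after the time $T$, the solution remains at $(\varphi_\infty,\theta_\infty)$.

\subsection{The case of a ball}

Every diameter of a ball is a double normal, so $\mathbf{(H_1)}$ fails. The radial modes then behave as on an interval, where phenomena of the following kind are well known \cite{ABGT}.

\begin{proposition}\label{pr:ball}
Let $\Omega$ be a ball and $\Gamma_1=\Gamma$. Fix $l_0,\gamma_0>0$ and a constant $\varphi_\infty$. There is a dense $G_\delta$ set of values $\nu>0$ for which, whatever $T>0$, the initial data that \eqref{lin} can steer to zero in time $T$ contain no closed subspace of finite codimension in $\cH$.
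\end{proposition}

\begin{proof}
Let $e_j$ be the nonconstant radial eigenfunctions of $A$ and $\mu_j$ their eigenvalues. By the asymptotics of the zeros of Bessel functions, $\mu_{j+1}-\mu_j=O(\sqrt{\mu_j})$. On the span of $(e_j,0)$ and $(0,e_j)$, the operator $\cA$ has the matrix
\[
\begin{pmatrix}\nu\mu_j^2+(q+\gamma^2)\mu_j&-\gamma\mu_j\\-\gamma\mu_j&\mu_j\end{pmatrix}.
\]
Its eigenvalues are continuous in $\nu$, and they satisfy $\lambda_j^+=\nu\mu_j^2+O(\mu_j)$ and $\lambda_j^-=\mu_j+O(1)$, locally uniformly in $\nu$.

Given $0<\nu_1<\nu_2$ and a large $i$, choose $j$ with $\mu_j=\frac12(\nu_1+\nu_2)\mu_i^2+O(\mu_i)$. Then $\lambda_i^+-\lambda_j^-$ changes sign on $[\nu_1,\nu_2]$. By Baire's theorem, for $\nu$ in a dense $G_\delta$ set there are pairs $(i,j)$, with $i$ arbitrarily large, such that
\[
|\lambda_i^+-\lambda_j^-|<\exp\bigl(-(\lambda_i^+)^2\bigr).
\]
The operator $\cC$ maps the two corresponding eigenvectors to constants. So their span contains a unit vector $X$ with $\cC X=0$. As $i\to\infty$, we have
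\[
\sup_{0\le t\le T}\|\cC e^{-t\cA}X\|_\Gamma\le CT\exp\bigl(-(\lambda_i^+)^2\bigr)=o\bigl(\|e^{-T\cA}X\|_\cH\bigr).
\]
Suppose that all data in a closed subspace of finite codimension can be steered to zero, and let $\Pi$ be the orthogonal projection on that subspace. By the closed graph theorem and duality,
\[
\|\Pi e^{-T\cA}X\|_\cH\le C\|\cC e^{-t\cA}X\|_{L^2((0,T)\times\Gamma)}.
\]
The unit vectors $Y=e^{-T\cA}X/\|e^{-T\cA}X\|_\cH$ then satisfy $\Pi Y\to0$. They also tend weakly to zero, so $Y-\Pi Y\to0$. This is a contradiction.
\end{proof}

\section{Conclusions}

On a domain with nondegenerate double normals, the boundary heat flux controls all but finitely many modes of the linearized Cahn--Hilliard system with fixed mass, in arbitrarily short time. If the stationary solution is nondegenerate and the coupling constant avoids a discrete set, it drives the nonlinear system exactly to that solution from nearby states with the same mass. When the boundary is analytic and connected, any part of positive measure suffices. The results rest on the estimate \eqref{two}, which separates the thermal modes from the Cahn--Hilliard modes through the geometry of the boundary, with no arithmetic condition on the spectrum.

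Three questions remain open here. We do not know whether a small part of a smooth, nonanalytic boundary suffices. We have not treated the nonlinear system when $\cN\ne\{0\}$. Finally, $\mathbf{(H_1)}$ is sufficient but is probably not necessary, and it would be interesting to know whether balls are the only convex analytic domains on which the conclusion of Theorem~\ref{th:lin} can fail.

\end{document}
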